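\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\title{Strategic Usage without Realizability:\\ When Competing Learners Reach Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When services learn from the users who choose them, and users choose the service that rates them highest, each retraining step changes everyone's data. Shekhtman and Dean showed that retraining with memory settles down when a finite pool of users can be classified perfectly. They left open the non-realizable case and the passage to a population. We resolve both for regularized linear and kernel models. If the services share a convex Lipschitz loss, then retraining on all past data drives the Nash gap between services and users to zero almost surely. This holds for every population, any number of services and any tie-breaking, even with one sampled user per round. It concerns the classifiers currently deployed, and the feedback may be arbitrarily strong or discontinuous. With discounted memory $p$, the long-run gap is $O(1/\log p)$ and can be $\Omega(1/\log^{3/2}p)$, while a little noise in the scores makes polynomial memory sufficient. The shared loss is essential: for any two piecewise linear classification losses that are not proportional, retraining can fail under every memory, and finding an approximate equilibrium is PPAD-hard.
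\end{abstract}

\section{INTRODUCTION}

A deployed classifier usually has competitors. The people it scores can go elsewhere, and they take their data with them. What one provider learns tomorrow therefore depends on what all providers predict today.

Consider a lending market. An applicant goes to the lender that scores her most favorably, whether or not she will repay. A lender that overrates a group attracts that group, observes its defaults, and lowers its scores. The group then moves to another lender, which may never have seen it. Since no model predicts repayment perfectly, each lender keeps trading one kind of error for another, and each trade moves more applicants. Does such a market ever settle?

\citet{SD24} formalized this behavior as \emph{strategic usage}. They showed that retraining without memory can oscillate, and that memory leads to a zero-loss state when the pool of users is finite and some classifier is perfect. Their proof counts user--service pairs: a service never again errs on a user it has seen. This count is unavailable when errors are unavoidable or new users keep arriving, and they name both cases as directions for future work. The general theory of performative prediction does not supply an answer. Under strong feedback it guarantees stability only for random mixtures of past models \citep{FP26a}, and finding a single stable model is PPAD-hard \citep{ACPSY26}.

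In this work, we show that the market does settle, provided the services agree on how to measure error. Their uncoordinated updates then follow one potential function, which none of them knows. The potential is neither smooth nor convex, and individual rounds can increase it. We bound these increases over all time scales at once, with constants that do not depend on the population, the dimension or the number of services.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} gives the model. Section~\ref{sec:results} contains our three contributions. The first is convergence to equilibrium without realizability (Theorem~\ref{thm:main}). The second concerns the memory needed for accuracy $\varepsilon$. In the worst case it lies between $\exp(\Omega(\varepsilon^{-2/3}))$ and $\exp(O(\varepsilon^{-1}))$, and it becomes polynomial when scores are perturbed (Theorem~\ref{thm:lower} and Corollary~\ref{cor:noise}). The third is a converse for services with different losses (Theorem~\ref{thm:distinct}). Section~\ref{sec:conclusion} discusses what remains open.

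\section{RELATED WORK}\label{sec:related}

\textbf{Usage Choices}\quad
The closest work is that of \citet{SD24}, whose users pursue positive classifications as in strategic classification \citep{HMPW16}, but do so by choosing a service. We keep their alternating updates and their memory rule, and remove realizability and finiteness. Their model class is abstract, whereas we need affine scores and a regularizer, so our theorem does not contain theirs. \citet{DCRMF24}, \citet{SuD24} and \citet{NDRF26} study users who prefer the service with the smallest \emph{loss}. There, users and services have the same objective, and the total loss is a potential. In our setting negative users seek the service with the largest loss, so that argument does not apply.

\textbf{Performative Prediction}\quad
Repeated retraining converges when the data depend weakly and continuously on the models \citep{PZMH20,NFDFR23}. Reusing old datasets enlarges this regime \citep{KGMLG24}. For arbitrary feedback, \citet{FP26a} show that the uniform mixture over the iterates of a no-regret learner is approximately stable, also with several learners. \citet{FP26b} reduce the number of deployments, and recover a single model under a weak-feedback condition. \citet{Hardt26} handles strong feedback when the retraining map is affine, using regularization or normalization. \citet{VVR26} treat selective labels under a contraction assumption. We obtain single models without contraction, by using the fact that each individual reacts to her own scores. This also covers outcome performativity \citep{KP23} with binary outcomes and a scalar score.

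\textbf{Potentials and Nonsmooth Dynamics}\quad
Our potential integrates a scalar response, in the spirit of congestion games \citep{Ros73} and matching losses \citep{AHW95}. Responding to averaged past play is the idea behind fictitious play \citep{MS96}. Guarantees for nonsmooth nonconvex subgradient methods typically use tameness or a Sard condition \citep{DDKL20,CS26}, or describe only where most of the time is spent \citep{BPR24}. We impose no such condition, and exact retraining on a nonsmooth loss is not a subgradient step. The idea of summing over dyadic scales is borrowed from Littlewood--Paley theory and quantitative differentiation \citep{Dor85}. Our sampling lemma adapts the mistake-based covers of \citet{BPS09} and \citet{RST15}.

\section{PROBLEM SETTING}\label{sec:setting}

Users $z$ follow an arbitrary distribution $P$ and carry labels $y(z)\in\{+1,-1\}$. There are $m$ services. Service $j$ chooses $\theta_j$ from a closed convex set $\Theta_j\ni0$ in a separable Hilbert space, and gives user $z$ the score
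\[
s_j(\theta,z)=\ip{\theta_j}{\varphi_j(z)}+b_j(z),\qquad \|\varphi_j(z)\|\le1 .
\]
A positive score is a positive classification. The feature maps $\varphi_j$ may differ between services. The offsets $b_j$ are fixed and integrable, and may be zero. A \emph{profile} is a tuple $\theta=(\theta_1,\dots,\theta_m)\in\Theta=\prod_j\Theta_j$, with $\|\theta\|^2=\sum_j\|\theta_j\|^2$. We write $s^*=\max_js_j$ for the best score. All maps are assumed jointly measurable.

\subsection{Strategic Users}

A \emph{usage} $A$ assigns to each user a vector $A(z)\in\R_+^m$ with $\sum_jA_j(z)\le1$. Users go where they score highest, and their total usage depends on that score.

\begin{ass}[User responses]\label{ass:users}
There is $V\ge1$ such that each user has a function $a_z:\R\to[0,1]$ and a nondecreasing function $v_z$ with
\[
a_z\le v_z\le V,\qquad |a_z(s')-a_z(s)|\le v_z(s')-v_z(s)\quad\text{for }s\le s'.
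\]
A \emph{response} to $\theta$ is a usage $A(z)=a_z(s^*(\theta,z))\,\kappa(z)$, where $\kappa(z)$ is any probability vector supported on the services that give $z$ her best score.
\end{ass}

We regard $\kappa$ as part of the response. The condition holds whenever $a_z$ has total variation at most $V-1$. It allows jumps and arbitrarily steep slopes.

We call the users \emph{rational} if they maximize
\[
U_z(A;\theta)=\sum_jA_j(z)s_j(\theta,z)-c_z\Big(\sum_jA_j(z)\Big),
\]
where $c_z$ is convex and continuous on $[0,1]$ and $\E\max|c_z|<\infty$. In that case $a_z(s)$ is a maximizer of $\alpha s-c_z(\alpha)$ over $\alpha\in[0,1]$. It is nondecreasing, so we take $v_z=a_z$ and $V=1$.

\begin{ex}
The cost $c_z(\alpha)=\alpha^q/q$ gives the users with linear utility of \citet{SD24}. The cap on usage is inactive when scores are at most one. The cost $c_z=0$ gives $a_z(s)=\mathbf 1\{s>0\}$. This is a best response under their 0-1 utility, with ties broken toward higher scores.
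\end{ex}

\begin{ex}
Let $m=1$, and suppose an individual with score $s$ has a positive outcome with probability $f(s)$, for instance because she is treated above a threshold. Represent her by a positive user with $a_z=f$ and a negative user with $a_z=1-f$. Assumption~\ref{ass:users} holds if these functions have uniformly bounded variation.
\end{ex}

\subsection{Learning Updates for Services}

\begin{ass}[Shared loss]\label{ass:loss}
All services use one loss $\ell(s,y)$, convex and $1$-Lipschitz in $s$, and a ridge penalty $\lambda>0$.
\end{ass}

The hinge and logistic losses qualify. Different penalties $\lambda_j$ reduce to $\lambda=\min_j\lambda_j$ after multiplying $\varphi_j$ by $\sqrt{\lambda/\lambda_j}$ and dividing $\theta_j$ by the same factor. We make no assumption on the loss that can be achieved.

For a measure $\mu$ of mass at most one on user--service pairs, let
\[
L(\theta;\mu)=\int\ell\big(s_j(\theta,z),y(z)\big)\,d\mu(z,j)+\frac\lambda2\|\theta\|^2 .
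\]
We identify a usage $A$ with the measure $A_j(z)P(dz)$. The objective separates over services, so minimizing it means that each service fits its own data. The penalty is added to the usage-weighted loss, without dividing that loss by market share.

The integral is $1$-Lipschitz in $\theta$. Comparing the minimizer $\theta$ with $0$ and using strong convexity gives $\lambda\|\theta\|^2\le\|\theta\|$. Thus all minimizers lie in the ball $\|\theta\|\le1/\lambda$, on which $L(\cdot\,;\mu)$ is $2$-Lipschitz.

\subsection{Interaction Dynamics}

\begin{ass}[Updates]\label{ass:updates}
Let $\widehat M^0=M^0$ be any usage. In round $t\ge1$ the services deploy
\[
\theta^t=\argmin_{\theta\in\Theta}L(\theta;\widehat M^{t-1}),
\]
and the users choose a response $A^t$ to $\theta^t$. Their tie-breaking may be random and may depend on the history. The services then observe data $D^t$, and
\[
\widehat M^t=(1-\eta_t)\widehat M^{t-1}+\eta_tD^t,\qquad M^t=(1-\eta_t)M^{t-1}+\eta_tA^t .
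\]
The data are either \emph{exact}, $D^t=A^t$, or \emph{sampled}. In the latter case $n_t\ge1$ fresh users $z_i$ are drawn independently from $P$, and $D^t$ gives mass $A^t_j(z_i)/n_t$ to $(z_i,j)$. The memory is either \emph{full}, $\eta_t=1/(1+t)$, or \emph{discounted}, $\eta_t=1/(1+p)$.
\end{ass}

Discounted memory is the rule of \citet{SD24}, and full memory weights all rounds equally. The services store $\widehat M^t$, and $M^t$ is its population counterpart. Write $M^t=\pi_{t,0}M^0+\sum_{r=1}^t\pi_{t,r}A^r$.

\section{THEORETICAL RESULTS}\label{sec:results}

Zero loss is no longer attainable in general, so we ask instead that nobody wants to move.

\begin{definition}\label{def:eq}
For rational users, the \emph{Nash gap} of a profile $\theta$ and a usage $A$ is
\[
\Gap(\theta,A)=\Big[L(\theta;A)-\min_{\theta'\in\Theta}L(\theta';A)\Big]+\E_z\Big[\max_{A'}U_z(A';\theta)-U_z(A;\theta)\Big].
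\]
For general users, $\theta$ is \emph{stable} if it minimizes $L(\cdot\,;A)$ for a usage $A$ with the following property. For almost every $z$, the vector $A(z)$ is supported on her best-scoring services, and its total lies in the convex hull of $a_z(s^*-)$, $a_z(s^*)$ and $a_z(s^*+)$.
\end{definition}

For rational users, a stable profile and its usage form an exact Nash equilibrium. If almost no user is tied or sits at a jump of $a_z$, stability is the performative stability of \citet{PZMH20}. We track
\[
\Gap_t=\Gap(\theta^{t+1},M^t),\qquad \delta_t=\sum_{r=1}^t\pi_{t,r}\|\theta^{t+1}-\theta^r\| .
\]
The second quantity is the distance between the current classifiers and those that generated their training data. In $\Gap_t$ the usage is averaged, as in fictitious play, because an equilibrium may require tied users to split in particular proportions. The classifiers are not averaged.

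Assumptions~\ref{ass:users}--\ref{ass:updates} are in force unless we say otherwise. The letters $C,c$ denote positive absolute constants. Complete versions of all sketched or omitted proofs are in the appendix.

\subsection{Importance of Regularization}

Without realizability, memory alone does not prevent oscillation.

\begin{prop}\label{prop:noreg}
If $\lambda=0$, there is an instance with one service and two rational users in which $\theta^t$ alternates between $1$ and $-1$ and $\Gap_t\ge1/4$ for all $t$. This occurs with full memory and with every $p>0$.
\end{prop}
\begin{proof}
Take two equally likely negative users with features $1$ and $-1$ and cost $\alpha^2/2$. Use exact data and the hinge loss. The objective is proportional to $M_1(1+\theta)_++M_2(1-\theta)_+$, where $M_i$ is the remembered usage of user $i$. Its minimizer is $1$ if $M_2>M_1>0$, and then the users respond with $(1,0)$. The opposite case is symmetric. Start from $M^0=(1/4,3/4)$ under full memory, and from $M^0=(p,1+p)/(1+2p)$ otherwise. The order of $M_1$ and $M_2$ then reverses in each round. The user with score $-1$ always has remembered usage at least $1/2$.
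\end{proof}

\subsection{Characterizing the Potential}

Any positive penalty will be enough. Define
\[
\Psi(\theta)=\E_z\int_0^{s^*(\theta,z)}a_z(s)\,\ell'(s,y(z))\,ds+\frac\lambda2\|\theta\|^2 .
\]
This is a risk for the market as a whole, viewed as one classifier that accepts whomever some service accepts. For the hinge loss and $a_z(s)=\mathbf 1\{s>0\}$, a negative user contributes $(s^*)_+$ and a positive user contributes $-\min\{(s^*)_+,1\}$. On the ball of radius $1/\lambda$, the function $\Psi$ is $2$-Lipschitz and varies by at most $3/\lambda$.

To each response attach the vector $w$ with components $w_j=\E_z[v_z(s^*)\kappa_j(z)\varphi_j(z)]$. Then $\|w\|\le\sum_j\|w_j\|\le V$.

\begin{lemma}\label{lem:potential}
Let $A,A'$ be responses to $\theta,\theta'$, with vectors $w,w'$. Then
\[
\big|\Psi(\theta')-\Psi(\theta)-\big(L(\theta';A)-L(\theta;A)\big)\big|\le\ip{w'-w}{\theta'-\theta}.
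\]
\end{lemma}

A change in the losses that services observe is thus a change in $\Psi$, up to an error caused by users moving. This error can be as large as the change itself. What makes it manageable is that the bound is bilinear in the increments of $w$ and $\theta$.

\subsection{Convergence}

Call the rounds $t_0,\dots,t_0+T$ a \emph{block} if $T\ge2$ and $\eta_t\le1/T$ for $t\ge t_0$. Over a block, the classifiers can move far only by lowering the potential.

\begin{lemma}\label{lem:block}
Let $\Delta=\lambda\max\|\theta^s-\theta^t\|$, the maximum being over $s,t$ in a block. There is a random variable $\zeta\ge0$ with
\[
\lambda\Psi(\theta^{t_0+T})-\lambda\Psi(\theta^{t_0})+\frac{\Delta^2}8\le\zeta,\qquad \E\zeta\le\frac{CV^2}{\log^2T}.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Comparing models trained $h$ rounds apart gives one descent inequality for each lag $h$. At any one lag, the error from Lemma~\ref{lem:potential} may cancel the descent. By bilinearity, however, the error at lag $h$ comes mainly from frequencies near $1/h$, and Parseval's identity prevents it from being large at all lags. We add the inequalities for $h=2^{k-1}\le\sqrt T$ with weights $k$.
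\end{proof}

The exponent two is what allows convergence. Under full memory the $i$th block has length $2^i$, so the errors are $O(1/i^2)$ and are summable. For rational users, put $B=2/\lambda+2\E[\max_j|b_j|+\max|c_z|]$.

\begin{theorem}\label{thm:main}
The following hold for every population, every number of services and every initial memory, with exact or sampled data.
\begin{enumerate}
\item[(a)] Under full memory, almost surely $\delta_t\to0$, the values $\Psi(\theta^t)$ converge, and every limit point of $\theta^t$ is stable. For rational users, $\Gap_t\to0$ almost surely.
\item[(b)] Under discounted memory $p\ge2$, for every horizon $\tau\ge1$,
\begin{equation}\label{eq:rate}
\frac1\tau\sum_{t=1}^\tau\E\delta_t^2\le\frac C{\lambda^2}\Big(\frac p\tau+\frac{V^2}{\log^2p}\Big).
\end{equation}
For rational users,
\[
\frac1\tau\sum_{t=1}^\tau\E\Gap_t\le\frac C\lambda\Big(\sqrt{\frac p\tau}+\frac1{\log p}\Big)+\frac{Bp}\tau .
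\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Since $\Psi$ is bounded, summing Lemma~\ref{lem:block} bounds the total squared movement over blocks, and hence $\delta_t$. The remembered usage then consists of responses to profiles close to the current one. A uniform law for adaptively collected data transfers optimality from $\widehat M^t$ to $M^t$.
\end{proof}

\subsection{Amount of Memory}

A logarithmic dependence on $p$ is unavoidable, even with the linear utility and hinge loss used by \citet{SD24}.

\begin{theorem}\label{thm:lower}
For every $p\ge8$ there are a finitely supported population and an initial memory for which the dynamics with exact data are periodic and $\Gap_t\ge c/\log^{3/2}p$ for all $t$. The instance has two services with common features in dimension $O(\log p)$, no offsets, the hinge loss, $\lambda=1/4$, and rational users with cost $\alpha^2/2$ who split ties equally.
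\end{theorem}
\begin{proof}[Proof Sketch]
The classifiers rotate in about $\log_3p$ orthogonal planes, each three times more slowly than the last. Overshooting in discrete time sustains the fastest rotation. Groups of users act as gears that pass the motion from each plane to the next. The slowest rotation has period comparable to $p$, so memory does not average it out.
\end{proof}

This example relies on abrupt switching. If aggregate usage changes at a bounded rate, however large, a finite memory suffices.

\begin{theorem}\label{thm:smooth}
Suppose $\ip{w'-w}{\theta'-\theta}\le\beta\|\theta'-\theta\|^2$ for all profiles and responses. With exact data and $p\ge2\beta/\lambda$, the values $\Psi(\theta^t)$ are nonincreasing, $\sum_t\delta_t^2\le6(1+p)/\lambda^2$, and every limit point is stable. With sampled data and $p\ge2$, the term $V^2/\log^2p$ in \eqref{eq:rate} can be replaced by $(1+\beta/\lambda)p^{-1/10}$.
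\end{theorem}

Services can create this condition without communicating. Say that they \emph{perturb} their scores if each adds independent $N(0,\sigma^2)$ noise to every score it quotes, and keeps that noise as an offset when training.

\begin{cor}\label{cor:noise}
Let users be rational, let $\varepsilon\in(0,1)$, and perturb the scores with $\sigma=\varepsilon/(8\sqrt{2\log(2m)})$. With exact data, $p=2/(\lambda\sigma)$ and
\[
\tau\ge C(1+p)\Big(\frac1{\lambda^2\varepsilon^2}+\frac{B+1}\varepsilon\Big),
\]
the average Nash gap over the first $\tau$ rounds is at most $\varepsilon$. Here the gap is measured in the unperturbed game, with usage averaged over the noise. With one sampled user per round, the same holds in expectation for some $p$ and $\tau$ polynomial in $1/\varepsilon$, $1/\lambda$, $B$ and $\log(2m)$.
\end{cor}

\subsection{Importance of a Shared Loss}

Finally, let two services use their own losses $\ell_1,\ell_2$ in the definition of $L$. We take these to be convex, $1$-Lipschitz and piecewise linear, with finitely many pieces and rational coefficients. As befits classification, $\ell_j(\cdot,+1)$ is nonincreasing, $\ell_j(\cdot,-1)$ is nondecreasing, and neither is constant.

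Call the losses \emph{proportional} if $\ell_2'$ is a positive multiple of $\ell_1'$, with the same factor for both labels. Proportional losses amount to a shared loss with different penalties, so the convergence results above apply. In every other case they fail.

\begin{theorem}\label{thm:distinct}
Fix two such losses that are not proportional.
\begin{enumerate}
\item[(a)] There is an instance with rational users and exact data whose only stable profile is $0$, and in which $\|\theta^t\|\ge\min\{1,\|\theta^1\|\}>0$ for all $t$. This holds under full memory and for every $p\ge0$.
\item[(b)] Given a finite weighted pool of rational users, polytopes $\Theta_1,\Theta_2$, and $1/\lambda$ and $1/\varepsilon$ in unary, finding $(\theta,A)$ with $\Gap(\theta,A)\le\varepsilon$ is PPAD-hard.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Users who switch services couple the two gradients in the ratio of the two loss slopes. With two different ratios available, a population can realize any pair of payoff matrices. We embed matching pennies for (a) and a general bimatrix game for (b).
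\end{proof}

For example, the theorem applies to two lenders who both use the hinge loss but disagree, however slightly, on the relative weight of the two classes.

\section{CONCLUSION \& DISCUSSION}\label{sec:conclusion}

Markets with strategic usage can reach equilibrium without a perfect classifier and without a finite pool of users. Memory, regularization and a shared loss suffice. The needed memory can be exponentially large, but perturbing the scores removes this cost. Among piecewise linear losses for two services, proportionality is exactly the condition for convergence in every instance.

Several questions remain. We show that all limit points are stable, but not that there is only one, and a stable profile may be inaccurate on users it never attracts. The exponents $1$ and $3/2$ in Theorems~\ref{thm:main} and~\ref{thm:lower} do not match. The lower bound also uses a population and an initial memory that depend on $p$. Finally, our users rank services by score and nobody plans ahead. Users who ignore margins, and services that compete for market share, call for other arguments.

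\appendix
\section{Missing Proofs}

\subsection{The Potential}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The penalties cancel, so it suffices to prove the inequality for one user, whom we drop from the notation. Let $s,s'\in\R^m$ be her score vectors and let $\bar s,\bar s'$ be their maxima. Since $\kappa$ is supported where $s_j=\bar s$, the quantity inside the absolute value is
\[
\int_{\bar s}^{\bar s'}\big(a(r)-a(\bar s)\big)\ell'(r)\,dr+a(\bar s)\sum_j\kappa_j\big(\ell(\bar s')-\ell(s_j')\big).
\]
By Assumptions~\ref{ass:users} and~\ref{ass:loss}, its absolute value is at most
\begin{align*}
\big(v(\bar s')-v(\bar s)\big)(\bar s'-\bar s)+v(\bar s)(\bar s'-\kappa\cdot s')
&=v(\bar s')(\bar s'-\bar s)-v(\bar s)\,\kappa\cdot(s'-s)\\
&\le\big(v(\bar s')\kappa'-v(\bar s)\kappa\big)\cdot(s'-s).
\end{align*}
The last step uses $\kappa'\cdot s'=\bar s'$ and $\kappa'\cdot s\le\bar s$. Since $s_j'-s_j=\ip{\theta_j'-\theta_j}{\varphi_j}$, the expectation of the last line is $\ip{w'-w}{\theta'-\theta}$.
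\end{proof}

\subsection{Sampling}

Let $e_r(\theta)=L(\theta;A^r)-L(\theta;D^r)$, which vanishes for exact data.

\begin{lemma}\label{lem:sampling}
Fix $s,h\ge1$, a radius $\rho>0$ and numbers $\alpha_r\in[0,1]$. If $\theta^\circ$ is determined before the users of round $s$ are drawn, then
\[
\E\sup_{\|\theta-\theta^\circ\|\le\rho}\Big|\sum_{r=s}^{s+h-1}\alpha_r\big(e_r(\theta)-e_r(\theta^\circ)\big)\Big|\le C\rho h^{4/5}.
\]
\end{lemma}
\begin{proof}
In each round, use fresh randomness to draw a pair $Y_r$ from $D^r$ and a pair $Y_r'$ from $A^r$. Any missing mass is placed on a null symbol. Given $A^r$ and all earlier randomness, $Y_r$ and $Y_r'$ have the same law.

For $Y=(z,j)$, let $\varphi_Y$ have $\varphi_j(z)$ in component $j$ and zero elsewhere. Put
\[
g_Y(u)=\rho^{-1}\big[\ell(s_j(\theta^\circ+\rho u,z),y(z))-\ell(s_j(\theta^\circ,z),y(z))\big].
\]
Both $\varphi_Y$ and $g_Y$ are zero for the null symbol. We have $g_Y(0)=0$ and $|g_Y(u)-g_Y(u')|\le|\ip{u-u'}{\varphi_Y}|$. By Jensen's inequality, conditionally on the run, it suffices to prove
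\begin{equation}\label{eq:ghost}
\E\sup_{\|u\|\le1}\Big|\sum_r\alpha_r\big(g_{Y_r'}(u)-g_{Y_r}(u)\big)\Big|\le Ch^{4/5}.
\end{equation}

Fix $u$, put $\gamma=h^{-1/4}$, and define $u_r$ starting from $u_s=0$. If $|\ip{u-u_r}\varphi|>\gamma$ for some $\varphi\in\{\varphi_{Y_r},\varphi_{Y_r'}\}$, make the correction $u_{r+1}=u_r\pm\gamma\varphi$, with the sign of that inner product. Otherwise set $u_{r+1}=u_r$. A correction lowers $\|u-u_r\|^2$ by at least $\gamma^2$. Hence there are at most $\sqrt h$ corrections, $\|u-u_r\|\le1$, and $\|u_r\|\le2$. Replacing $u$ by $u_r$ in the $r$th term of \eqref{eq:ghost} changes the sum by at most $2\gamma h+2\sqrt h$.

The corrections are described by a list recording the round, the choice between the two vectors, and the sign. There are at most $K=(4h+1)^{\sqrt h}$ lists. For a fixed list, build $u_r$ from the listed corrections before round $r$ and project it onto the ball of radius $2$. The projection does nothing for the list generated by $u$. The resulting vector depends only on earlier rounds, so the corresponding sum is a martingale with increments bounded by $4$. By the Azuma--Hoeffding bound, the expected maximum of its absolute value over all lists is at most $4\sqrt{2h\log(2K)}\le Ch^{4/5}$.
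\end{proof}

\subsection{Convergence}

We first isolate the estimate that combines time scales.

\begin{lemma}\label{lem:fourier}
Let $(x_t)_{t\in\mathbb Z}$ and $(w_t)_{t\in\mathbb Z}$ lie in a Hilbert space, with $w_t$ and $x_{t+1}-x_t$ finitely supported. Put
\[
S(h)=\sum_t\|x_{t+h}-x_t\|^2,\qquad X(h)=\sum_t\ip{w_{t+h}-w_t}{x_{t+h}-x_t}.
\]
Let $h_k=2^{k-1}$ and $\mathcal E=\sum_{k=1}^NkS(h_k)/h_k^2$. Then
\[
\sum_{k=1}^N\frac k{h_k^2}\sum_{l=1}^{h_k}|X(l)|\le32\Big(\mathcal E\sum_t\|w_t\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\hat w$ and $\hat u$ be the Fourier transforms of $w_t$ and $u_t=x_{t+1}-x_t$. Put $G(\omega)=\|\hat u(\omega)\|/|e^{i\omega}-1|$. All integrals below are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. By Parseval's identity,
\[
S(h)=\int|e^{i\omega h}-1|^2G^2,\qquad |X(h)|\le\int|e^{i\omega h}-1|^2\,G\,\|\hat w\|.
\]
So $\mathcal E=\int JG^2$, and the left side of the claim is at most $\int IG\|\hat w\|$, where
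\[
I(\omega)=\sum_k\frac k{h_k^2}\sum_{l=1}^{h_k}|e^{i\omega l}-1|^2,\qquad J(\omega)=\sum_k\frac k{h_k^2}|e^{i\omega h_k}-1|^2 .
\]
By Cauchy--Schwarz it suffices to show $I\le32\sqrt J$.

Let $K\ge1$ be the largest $k\le N$ with $h_k|\omega|\le\pi$. The $k$th term of $I$ is at most $k\min\{\omega^2h_k,4/h_k\}$. The terms with $k\le K$ sum to at most $2\pi K|\omega|$. The remaining terms, if any, sum to at most
\[
\frac{4|\omega|}\pi\sum_{l\ge0}(K+1+l)2^{-l}\le\frac{24}\pi K|\omega| .
\]
Thus $I\le14K|\omega|$. For $k\le K$ we have $|e^{i\omega h_k}-1|\ge2h_k|\omega|/\pi$, which gives $J\ge2K^2\omega^2/\pi^2$. Finally, $14\pi/\sqrt2<32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
\emph{Step 1: comparing two retrainings.} For $s<t$ write
\[
\widehat M^{t-1}=(1-\gamma)\widehat M^{s-1}+\gamma\sum_{r=s}^{t-1}\bar\pi_rD^r,\qquad \gamma=1-\prod_{r=s}^{t-1}(1-\eta_r),
\]
where $\bar\pi$ is a probability vector. By strong convexity, $L(\theta^t;\mu)-L(\theta^s;\mu)$ is at most $-\frac\lambda2\|\theta^t-\theta^s\|^2$ for $\mu=\widehat M^{t-1}$. It is at least $\frac\lambda2\|\theta^t-\theta^s\|^2$ for $\mu=\widehat M^{s-1}$. Since $L$ is affine in $\mu$,
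\begin{equation}\label{eq:compare}
\sum_{r=s}^{t-1}\bar\pi_r\big[L(\theta^t;D^r)-L(\theta^s;D^r)\big]\le-\frac{\lambda(2-\gamma)}{2\gamma}\|\theta^t-\theta^s\|^2 .
\end{equation}
The $2$-Lipschitz bound then gives $\lambda\|\theta^t-\theta^s\|\le4\gamma$.

Relabel the rounds of the block as $0,\dots,T$. Put $x_t=\lambda\theta^t$ and $\psi_t=\lambda\Psi(\theta^t)$, and let $w_t$ be the vector of $A^t$. Within the block $\gamma\le(t-s)/T$, so
\[
\|x_{t+1}-x_t\|\le4/T,\qquad|\psi_{t+1}-\psi_t|\le8/T .
\]
Now let $t=s+h$ with $h\le\sqrt T$. Under full memory $\bar\pi$ is uniform. Under discounted memory, the ratio of its smallest to its largest entry is at least $1-(h-1)/T\ge1/2$. In both cases $\bar\pi_r\le2/h$.

Put $\chi(r,t)=\ip{w_t-w_r}{x_t-x_r}$, which is nonnegative by Lemma~\ref{lem:potential}. Applying that lemma to $(\theta^r,\theta^t)$ and to $(\theta^r,\theta^s)$ gives
\[
\lambda\big[L(\theta^t;A^r)-L(\theta^s;A^r)\big]\ge\psi_t-\psi_s-\chi(s,r)-\chi(r,t).
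\]
Together with \eqref{eq:compare}, this yields
\begin{equation}\label{eq:window}
\psi_{s+h}-\psi_s+\frac T{2h}\|x_{s+h}-x_s\|^2\le\frac2h\sum_{r=s}^{s+h-1}\big[\chi(s,r)+\chi(r,s+h)\big]+\xi_{s,h},
\end{equation}
where $\xi_{s,h}=\lambda\big|\sum_r\bar\pi_r(e_r(\theta^{s+h})-e_r(\theta^s))\big|$. Lemma~\ref{lem:sampling} with $\theta^\circ=\theta^s$ and $\rho=4h/(\lambda T)$ gives $\E\xi_{s,h}\le Ch^{4/5}/T$.

\emph{Step 2: one lag.} Extend $x_t$ to $\mathbb Z$ by its endpoint values and extend $w_t$ by zero. Define $S$ and $X$ as in Lemma~\ref{lem:fourier}, and let $X_0(l)=\sum_{t=0}^{T-l}\chi(t,t+l)$.

Sum \eqref{eq:window} over $0\le s\le T-h$ and divide by $h$. The $\psi$ terms give the mean of the last $h$ values minus the mean of the first $h$, which is at least $\psi_T-\psi_0-16h/T$. The squared increments give $S(h)$, except for at most $2h$ boundary terms of size at most $(4h/T)^2$. On the right, each pair of distinct rounds occurs at most twice. Therefore
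\begin{equation}\label{eq:onelag}
\psi_T-\psi_0+\frac{TS(h)}{2h^2}\le\frac4{h^2}\sum_{l=1}^hX_0(l)+\frac{32h}T+\xi_h,\qquad\E\xi_h\le Ch^{-1/5},
\end{equation}
with $\xi_h=h^{-1}\sum_s\xi_{s,h}\ge0$. Counting boundary terms in the same way gives $X_0(l)\le|X(l)|+8Vl^2/T$.

The sum $S(h)$ also controls the diameter. For $0\le s<t\le T$,
\[
\frac1h\sum_{r=s}^{t-1}(x_{r+h}-x_r)=\frac1h\sum_{l=0}^{h-1}(x_{t+l}-x_{s+l}),
\]
and the right side is within $8h/T$ of $x_t-x_s$. Applying Cauchy--Schwarz to the left side gives
\begin{equation}\label{eq:diam}
\Delta^2\le\frac{2TS(h)}{h^2}+\frac{128h^2}{T^2}.
\end{equation}

\emph{Step 3: all lags.} Let $N=\lceil\frac12\log_2T\rceil$, so that $h_N\le\sqrt T$, and let $W=N(N+1)/2$. Add \eqref{eq:onelag} over $h=h_k$ with weights $k$. Both $\sum_kkh_k/T$ and the expectation of $\xi=\sum_kk\xi_{h_k}$ are bounded by absolute constants. Also $\sum_t\|w_t\|^2\le2TV^2$. Lemma~\ref{lem:fourier} therefore gives
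\[
W(\psi_T-\psi_0)+\frac{T\mathcal E}2\le128V\sqrt{2T\mathcal E}+CV+\xi\le\frac{T\mathcal E}4+CV^2+\xi .
\]
Adding \eqref{eq:diam} with the same weights gives $W\Delta^2\le2T\mathcal E+C$. The lemma follows with $\zeta=(CV^2+\xi)/W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Movement.} Under full memory let $t_i=2^i$. Under discounted memory let $T=\lfloor1+p\rfloor$ and $t_i=1+iT$, and note that $(1-\eta_t)^T\le1/2$. Each interval $[t_i,t_{i+1}]$ is a block, except $[1,2]$ under full memory. Let $\Delta_i,\zeta_i$ be as in Lemma~\ref{lem:block}; on the exceptional interval the inequality holds with $\zeta_0=4$. Telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{i<I}\Delta_i^2\le24+8\sum_{i<I}\zeta_i .
\end{equation}
Let $t_i\le t<t_{i+1}$. If $t_{i-l}\le r<t_{i-l+1}$, then $\lambda\|\theta^{t+1}-\theta^r\|\le\Delta_{i-l}+\dots+\Delta_i$. Under either memory, the rounds $r<t_{i-l+1}$ have total weight at most $2^{1-l}$ in $M^t$. Hence $\lambda\delta_t\le\sum_{l=0}^i2^{1-l}\Delta_{i-l}$, and by Cauchy--Schwarz,
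\begin{equation}\label{eq:stale}
\sum_{i<I}\ \max_{t_i\le t<t_{i+1}}\lambda^2\delta_t^2\le16\sum_{i<I}\Delta_i^2 .
\end{equation}

Under full memory, $\E\zeta_i\le CV^2/i^2$ for $i\ge1$, so $\sum_i\zeta_i<\infty$ almost surely. Then $\Delta_i\to0$ and $\delta_t\to0$. The bounded sequence $\Psi(\theta^{t_i})$ has summable increases, so it converges. Since $\Delta_i\to0$, so does $\Psi(\theta^t)$.

Under discounted memory, taking $I=\lceil\tau/T\rceil$ in \eqref{eq:telescope} and \eqref{eq:stale} proves \eqref{eq:rate} for $\tau\ge T$. For $\tau<T$ it follows from $\delta_t\le2/\lambda$.

\emph{Services.} Let
\[
Z_t=\sup_{\|\theta\|\le1/\lambda}\Big|\sum_{r=1}^t\pi_{t,r}\big(e_r(\theta)-e_r(0)\big)\Big| .
\]
Since $\theta^{t+1}$ minimizes $L(\cdot\,;\widehat M^t)$, it minimizes $L(\cdot\,;M^t)$ to within $2Z_t$.

Under full memory, Lemma~\ref{lem:sampling} gives $\E Z_t\le Ct^{-1/5}/\lambda$. These bounds are summable along $t=k^{10}$, so $Z_t\to0$ almost surely along that subsequence. The quantity $(t+1)Z_t$ changes by at most $2/\lambda$ per round, so the whole sequence tends to zero.

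Under discounted memory, cut the rounds into windows of length at most $T$, going back from $t$. The weights in window $l\ge0$ are at most $2^{-l}/T$. Lemma~\ref{lem:sampling} then gives $\E Z_t\le Cp^{-1/5}/\lambda$.

\emph{Users.} For rational users, $U_z(A;\theta)$ is $1$-Lipschitz in $\theta$ and concave in $A$. The regret of $A^r$ against $\theta^{t+1}$ is thus at most $2\|\theta^{t+1}-\theta^r\|$. The expected regret of $M^0$ is at most $B$. Hence
\begin{equation}\label{eq:gap}
\Gap_t\le2\delta_t+2Z_t+B\pi_{t,0}.
\end{equation}
We have $\pi_{t,0}\to0$, and $\sum_{t\ge1}\pi_{t,0}=p$ under discounted memory. This proves both claims about the gap.

\emph{Limit points.} Suppose $\delta_t\to0$, $Z_t\to0$, and $\theta^{t+1}\to\theta^*$ along a subsequence. Let $\mathcal K$ be the set of usages with the property in Definition~\ref{def:eq} at $\theta^*$. It is closed and convex in $L^2(P;\R^m)$.

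Take any profiles tending to $\theta^*$ and any responses to them. Each user eventually uses only services that are best for her at $\theta^*$. Her total usage can accumulate only at $a_z(s^*-)$, $a_z(s^*)$ or $a_z(s^*+)$. By dominated convergence, the distance of these responses from $\mathcal K$ tends to zero. So for each $\varepsilon>0$ there is $\rho>0$ such that all responses to profiles within $\rho$ of $\theta^*$ are within $\varepsilon$ of $\mathcal K$. Convexity of the distance and Markov's inequality give
\[
\operatorname{dist}(M^t,\mathcal K)\le\varepsilon+2\pi_{t,0}+\frac2\rho\big(\delta_t+\|\theta^{t+1}-\theta^*\|\big).
\]
Along a further subsequence, $M^t$ therefore converges weakly to some $A\in\mathcal K$.

For $\theta\in\Theta$ we have $L(\theta^{t+1};M^t)-L(\theta;M^t)\le2Z_t$. The left side tends to $L(\theta^*;A)-L(\theta;A)$, by the Lipschitz bound and because the pointwise loss difference is bounded. Thus $\theta^*$ minimizes $L(\cdot\,;A)$ and is stable.
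\end{proof}

\subsection{Smooth Responses}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $\eta=1/(1+p)$ and $d_t=\|\theta^{t+1}-\theta^t\|$. With exact data, \eqref{eq:compare} for one step and Lemma~\ref{lem:potential} give
\[
\Psi(\theta^{t+1})-\Psi(\theta^t)\le-\big(\lambda(p+\tfrac12)-\beta\big)d_t^2\le-\tfrac12\lambda(1+p)d_t^2 .
\]
So $\sum_td_t^2\le6/(\lambda^2(1+p))$. The triangle inequality gives $\delta_t\le\sum_{r\le t}(1-\eta)^{t-r}d_r$. By Young's convolution inequality, $\sum_t\delta_t^2\le(1+p)^2\sum_td_t^2$. Limit points are stable by the last part of the preceding proof.

With sampled data, take $h=\lfloor\sqrt T\rfloor$ in \eqref{eq:onelag} and \eqref{eq:diam}. The hypothesis gives $X_0(l)\le16(\beta/\lambda)h^2/T$ for $l\le h$. Lemma~\ref{lem:block} then holds with $\E\zeta\le C(1+\beta/\lambda)T^{-1/10}$, and the proof of \eqref{eq:rate} is otherwise unchanged.
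\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The perturbed market is an instance of our model, with users $(z,g)$, where $g\sim N(0,I_m)$, and offsets $b_j+\sigma g_j$. Ties have probability zero.

Fix $z$, and let $s,s'$ be her unperturbed score vectors under $\theta,\theta'$, so that $\|s'-s\|_2\le\|\theta'-\theta\|$. By Pinsker's inequality, the laws of $s+\sigma g$ and $s'+\sigma g$ are within $\|s'-s\|_2/(2\sigma)$ in total variation. Her mean usage vectors thus differ by at most $\|s'-s\|_2/\sigma$ in norm. Taking the inner product with $s'-s$ and averaging over $z$ shows that Theorem~\ref{thm:smooth} applies with $\beta=1/\sigma$.

We have $\sigma\E\|g\|_\infty\le\sigma\sqrt{2\log(2m)}=\varepsilon/8$, so $B$ increases by less than one. By \eqref{eq:gap}, the average gap in the perturbed game is at most
\[
2\sqrt{\frac{6(1+p)}{\lambda^2\tau}}+\frac{(B+1)p}\tau\le\frac\varepsilon2 .
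\]
With sampled data, its expectation is at most
\[
\frac C\lambda\Big(\frac p\tau+\Big(1+\frac1{\lambda\sigma}\Big)p^{-1/10}\Big)^{1/2}+\frac{(B+1)p}\tau,
\]
which is at most $\varepsilon/2$ for suitable polynomial $p$ and $\tau$.

Removing the noise from the scores changes every risk and every expected payoff by at most $\varepsilon/8$. Averaging usage over $g$ then preserves risks and, by concavity, does not lower payoffs. The gap therefore grows by at most $\varepsilon/2$.
\end{proof}

\subsection{Oscillations and Counter-Examples}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The orbit.} Let $\eta=1/(1+p)$, and let $N\ge2$ be the largest integer with $3^N\le1+p$. We work in $\mathbb C^N\times\R$, with $\ip ux=\operatorname{Re}\sum_ku_k\bar x_k$ on $\mathbb C^N$ and standard basis $\mathbf e_k$. Put
\[
\omega_k=\pi/3^k,\qquad Q=\operatorname{diag}(e^{i\omega_k}),\qquad n=2\cdot3^N .
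\]
Then $Q^{n/2}=-I$. For a small absolute constant $\epsilon>0$, define speeds and radii by
\[
\nu_k=\epsilon N^{-2}\ \ (k<N),\qquad\nu_N=\epsilon N^{-3/2},\qquad r_k=\frac{\eta\nu_k}{2\sin(\omega_k/2)} .
\]
The radii increase with $k$ and satisfy $\eta3^k\nu_k/\pi\le r_k\le\nu_k/2$. In particular $r_N\ge\nu_N/(3\pi)$. With $\vartheta^t=Q^tr$, the intended orbit is
\[
\theta_1^t=(\vartheta^t,\tfrac12),\qquad\theta_2^t=(-\vartheta^t,\tfrac12),\qquad t\in\mathbb Z .
\]
All scores along it will lie in $(0,1)$. There the hinge loss is $1-ys$, and total usage equals the best score.

Let $A^t$ be the response to $\theta^t$, and call $f_j(A)=\E[yA_j\varphi]$ the \emph{force} on service $j$. It suffices to construct $P$ so that
\begin{equation}\label{eq:force}
f_j(A^t)=\lambda\Big(\theta_j^t+\frac{\theta_j^{t+1}-\theta_j^t}\eta\Big)\qquad\text{for all }t\text{ and }j.
\end{equation}
Indeed, $M^t=\sum_{l\ge0}\eta(1-\eta)^lA^{t-l}$ obeys the memory update, and \eqref{eq:force} telescopes to $f_j(M^t)=\lambda\theta_j^{t+1}$. This says that the gradient of $L(\cdot\,;M^t)$ vanishes at $\theta^{t+1}$. At $t=0$, coordinate $k$ of the force required on service~1 has imaginary part $\lambda\nu_k\cos(\omega_k/2)$. Its real part has absolute value at most $\nu_k$. The required last coordinate is $1/8$.

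\emph{Groups of users.} For $x\in\mathbb C^N$ with $\|x\|\le1/2$, the \emph{group of $x$} consists of $n$ equally weighted users with features $(Q^{-t}x,\frac12)$, $0\le t<n$. Say that $x$ has \emph{type $k$} if $\ip{\vartheta^t}x$ has the sign of $\cos(\omega_kt)$ for every integer $t$. This cosine never vanishes, so such groups have no ties.

With unit mass and label $+1$, the $\mathbb C^N$ part of the group's force on service~1 at time $0$ is
\[
F(x)=\frac1n\sum_{t=0}^{n-1}\mathbf 1\{\ip{\vartheta^t}x>0\}\big(\tfrac14+\ip{\vartheta^t}x\big)Q^{-t}x .
\]
At time $t$ it is $Q^tF(x)$. Since $Q^{n/2}=-I$, the corresponding force on service~2 is $-Q^tF(x)$. The last coordinate of the force is constant in time, is the same for both services, and lies in $[0,1/2]$. Label $-1$ reverses all signs. It is therefore enough to satisfy \eqref{eq:force} for $t=0$ and $j=1$.

If $x$ has type $k$ and is supported on coordinates $k-1$ and $k$, then so is $F(x)$, and
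\begin{equation}\label{eq:F}
F(x)_l=\tfrac14\gamma_{k,l}x_l+\tfrac14r_l|x_l|^2,\qquad\gamma_{k,k}=\frac{r_k}{\eta3^k\nu_k},\qquad\gamma_{k,k-1}=-\frac{r_{k-1}}{\eta3^k\nu_{k-1}} .
\end{equation}
To see this, note that $\gamma_{k,l}$ is the mean of $\mathbf 1\{\cos\omega_kt>0\}e^{-i\omega_lt}$. Summing over $|t|\le(3^k-1)/2$ in a period of length $2\cdot3^k$ gives $\sin(3^k\omega_l/2)/(2\cdot3^k\sin(\omega_l/2))$, which is the stated value. For the second term, the shift $t\mapsto t+n/2$ shows that the mean of $(\ip{\vartheta^t}x)_+e^{-i\omega_lt}$ is half the mean of $\ip{\vartheta^t}xe^{-i\omega_lt}$. The latter mean is $r_l\bar x_l/2$.

\emph{Imaginary parts.} Define
\[
x^{(1)}=\tfrac18(3+i)\mathbf e_1,\qquad x^{(k)}=\tfrac18\Big(i\,\mathbf e_{k-1}+\frac{r_{k-1}}{r_k}(3+i)\mathbf e_k\Big)\quad(2\le k\le N).
\]
These vectors have norm at most $1/2$. The vector $x^{(1)}$ has type $1$ because $|\cos\omega_1t|\ge1/2$. For $k\ge2$ and $u=\omega_kt$,
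\[
\ip{\vartheta^t}{x^{(k)}}=\frac{r_{k-1}}8(\sin3u+\sin u+3\cos u)=\frac{r_{k-1}}8(3+2\sin2u)\cos u,
\]
so $x^{(k)}$ has type $k$. By \eqref{eq:F},
\[
\operatorname{Im}F(x^{(k)})=g_k\Big(\frac{\mathbf e_k}{\nu_k}-\frac{\mathbf e_{k-1}}{\nu_{k-1}}\Big),\qquad g_1=\frac{\nu_1}{96},\qquad g_k=\frac{r_{k-1}}{32\,\eta3^k}\quad(k\ge2),
\]
where the second term is absent for $k=1$. Every $g_k$ is at least $\nu_1/(96\pi)$. Give the group of $x^{(k)}$ label $+1$ and mass
\[
\mu_k=\frac\lambda{g_k}\sum_{l\ge k}\nu_l^2\cos(\omega_l/2).
\]
The imaginary parts of the forces then telescope to the required values. Since $\sum_l\nu_l^2\le2N\nu_1^2$, the total mass is $O(N^2\nu_1)=O(\epsilon)$.

\emph{Real parts and the last coordinate.} The real force still missing has $\ell_1$ norm $O(\epsilon)$. The vector $\mathbf e_k/2$ has type $k$, and by \eqref{eq:F}, $F(\mathbf e_k/2)$ is a real multiple of $\mathbf e_k$ with coefficient at least $1/(8\pi)$. These groups, with suitable labels and total mass $O(\epsilon)$, supply the missing force.

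Let $f_0=O(\epsilon)$ be the last coordinate of the force so far. Add a positive user with features $(0,1)$ and mass $\frac12-4f_0$. She is tied and gives usage $1/4$ to each service, which brings that coordinate to $1/8$.

For small $\epsilon$, mass at least $1/4$ remains. Divide it equally between two copies of the group of $\mathbf e_N/2$ with opposite labels. Their forces cancel, so \eqref{eq:force} holds.

\emph{The gap.} A user can always move her usage to her best service, so her regret is at least $\sum_jM_j^t(s^*-s_j)$. Consider the last two groups at $\theta^{t+1}$. There $s_1-s_2=r_N\cos u$, with $u$ uniform on the multiples of $\omega_N$ modulo $2\pi$. In round $t+1-l$, such a user gave usage at least $1/4$ to the service indicated by the sign of $\cos(u-l\omega_N)$. For $3^N/2\le l\le3^N$,
\[
\E_u\big[|\cos u|\,\mathbf 1\{\cos u\,\cos(u-l\omega_N)<0\}\big]=\tfrac12(1-\cos l\omega_N)\,\E_u|\cos u|\ge\tfrac14 .
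\]
These lags have total weight at least $\frac123^N\eta(1-\eta)^p\ge1/(6e)$ in $M^t$. Hence $\Gap_t\ge r_N/(384e)\ge cN^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
\emph{The embedding.} A \emph{cell} is a label together with a maximal open interval of scores on which both losses are affine. Let $(g_1,g_2)$ be the slopes on a cell. Suppose all slope vectors lay on one line through the origin. That line is not an axis, since neither loss is constant, and it has positive slope by the monotonicity conditions. The losses would then be proportional. So two cells have linearly independent slope vectors. Moreover, each of $g_1$ and $g_2$ takes both signs.

Choose a rational point $s_0$ in each cell, and a rational $\epsilon\in(0,1]$ such that $[s_0-3\epsilon,s_0+3\epsilon]$ always lies in the cell. Implied constants below depend only on the two losses. Let $\Theta_1,\Theta_2\subseteq[-1,1]^d$.

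Given a cell, indices $i,k$ and signs $\sigma_1,\sigma_2\in\{-1,0,1\}$, form a group of users with the cell's label and scores
\[
s_1=s_0+\epsilon(\sigma_1\theta_{1i}+\xi),\qquad s_2=s_0+\epsilon\sigma_2\theta_{2k},
\]
where $\xi$ is uniform on $[-2,2]$. Their cost is $c_z(\alpha)=-(|s_0|+4)\alpha$. Each unit of usage then pays at least one, so their total usage is one. For every usage $A$, the integral in $L(\cdot\,;A)$ is affine on $\Theta$. Let $G(A)$ be its gradient, which is linear in $A$.

In response to $\theta$, a fraction $(2+\sigma_1\theta_{1i}-\sigma_2\theta_{2k})/4$ of the group chooses service~1. Per unit mass, the group contributes
\[
\frac{\epsilon g_1\sigma_1}4(2+\sigma_1\theta_{1i}-\sigma_2\theta_{2k})\ \text{ to }G_{1i},\qquad
\frac{\epsilon g_2\sigma_2}4(2-\sigma_1\theta_{1i}+\sigma_2\theta_{2k})\ \text{ to }G_{2k}.
\]
The two cross coefficients form the vector $-\frac\epsilon4\sigma_1\sigma_2(g_1,g_2)$. Using the two independent cells and both signs, we can give them any prescribed values. Groups with $\sigma_2=0$ contribute only to $G_{1i}$. They supply positive multiples of all four functions $\pm(\theta_{1i}\pm2)$, and hence any affine function of $\theta_{1i}$. The same is true for service~2.

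Now fix matrices $H_1,H_2$, vectors $f_1,f_2$ and a scalar $a$, all with entries in $[-1,1]$. Set the cross coefficients first and then correct the remaining terms. This uses total mass $O(d^2)$. Pad with users having $\sigma_1=\sigma_2=0$ and normalize. We obtain a population in which the response $A$ to any $\theta$ satisfies
\begin{equation}\label{eq:embed}
G(A)=-\gamma\,\big(a\theta_1+H_1\theta_2+f_1,\ \ a\theta_2+H_2\theta_1+f_2\big),
\end{equation}
with $\gamma>0$ of order $d^{-2}$. For rational inputs, the masses are rational and computable in polynomial time.

\emph{Part (a).} Take $d=1$, $\Theta_j=[-1,1]$ and $\lambda=\gamma$. Choose \eqref{eq:embed} to be $-\gamma J\theta$, where $J\theta=(\theta_1+\theta_2,\theta_2-\theta_1)$. Let $\Pi$ be the projection onto $[-1,1]^2$. Ties have probability zero, so $\theta$ is stable exactly when $\theta=\Pi(J\theta)$. If $\theta_2>0$, this forces $\theta_1=1$ and then $\theta_2=-1$, a contradiction. The case $\theta_2<0$ is symmetric, and $\theta_2=0$ forces $\theta_1=0$.

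Put $u^t=-G(M^t)/\gamma$. Then $\theta^{t+1}=\Pi(u^t)$ and $u^t=(1-\eta_t)u^{t-1}+\eta_tJ\theta^t$. We have $\ip u{\Pi(u)}\ge\|\Pi(u)\|^2$ and $\ip{J\theta}\theta=\|\theta\|^2$. It follows that $\ip{u^t}{\theta^t}\ge\|\theta^t\|^2$, and so
\[
\|\theta^{t+1}\|\ge\min\{1,\|u^t\|\}\ge\min\{1,\|\theta^t\|\}.
\]
Finally, $\theta^1\ne0$ whenever $M^0$ is the response to a nonzero profile.

\emph{Part (b).} \citet{CDT09} proved that, for some constant $c_0>0$, the following problem is PPAD-hard. Given a $d\times d$ bimatrix game with payoffs in $[0,1]$, find mixed strategies from which neither player can gain more than $d^{-c_0}$ by deviating.

Let the payoffs be $x_1^\top H_1x_2$ and $x_2^\top H_2x_1$. Take $\Theta_j$ to be the probability simplex translated by $-\mathbf e_1$, and write $x_j=\theta_j+\mathbf e_1$. Choose \eqref{eq:embed} to be $-\gamma(H_1x_2,H_2x_1)$. To make the pool finite, let $\xi$ be uniform on the midpoints of $K$ equal subintervals of $[-2,2]$. This changes the fraction choosing each service by at most $1/K$. Set $\lambda=\varepsilon=K^{-2}$.

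Suppose $\Gap(\theta,A)\le\varepsilon$, and let $A^*$ be a response to $\theta$. In each group, at most one of the $K$ users has $|s_1-s_2|<\epsilon/K$. Every other user has regret at least $\frac\epsilon{2K}\|A(z)-A^*(z)\|_1$. Hence $\E\|A-A^*\|_1=O(1/K)$, and $G(A)$ is within $O(1/K)$ of $-\gamma(H_1x_2,H_2x_1)$ in $\ell_1$ norm.

Each service is within $\varepsilon$ of optimal against $A$, and its penalty is at most $\lambda$. So neither player of the bimatrix game can gain more than $O(1/(\gamma K))=O(d^2/K)$ by deviating from $(x_1,x_2)$. Taking $K$ to be a sufficiently large multiple of $\lceil d^{c_0+2}\rceil$ completes the reduction.
\end{proof}

\end{document}
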